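\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Loss}{\mathrm{Loss}}

\title{Two ReLUs Separate Efficient from Optimal\\ Online Realizable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single bounded ReLU can be learned online in polynomial time, with constant cumulative squared loss on every realizable sequence. For networks of $k$ bounded ReLUs in dimension $d$, Doron-Arad, Mehalel and Mossel proved that loss $O(k^2\log^4 d)$ is possible when running time is ignored. They asked whether an efficient improper learner can achieve polylogarithmic loss for $k>1$.

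Under standard cryptographic assumptions, we show that the answer is negative for every $k\ge2$. If sparse LPN is hard, every polynomial-time learner for two ReLUs has cumulative loss $d^{\Omega(1)}$, which is exponentially worse than the optimum. This holds for improper randomized learners, exact labels, and i.i.d.\ inputs. For three ReLUs the bound is $d^{\alpha}$ for every $\alpha<1/4$, and the exponent is unbounded as $k$ grows. Subexponential LWE independently rules out polylogarithmic loss for two ReLUs.

The main ingredient is an exact representation of the parity of $s$ bits as a difference of two rectified polynomials of degree less than $s/2$. It also gives a statistical--computational gap for intersections of two halfspaces: in dimension $D$, efficient improper learners need $D^{1+\Omega(1)}$ examples, although $O(D)$ suffice statistically. Finally, we give an efficient learner with optimal loss for the networks behind the known $\Omega(k^2\log(d/k^2))$ statistical lower bound.
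\end{abstract}

\section{Introduction}

Exact labels can make online regression remarkably cheap. For small ReLU networks with bounded weights, a learner can face an infinite adversarial sequence and pay a total loss that is only polylogarithmic in the dimension. The known learner with this guarantee is inefficient. This paper asks: \emph{does the benefit of realizability survive when the learner must run in polynomial time?} We show that it is lost as soon as the network has a second neuron.

We first recall the setting. Inputs are vectors $x\in\R^d$ with $\|x\|_2\le1$. The class $\cH_{k,d}$ of bounded $k$-ReLU networks consists of the functions
\[
h(x)=\clip\Big(\sum_{j=1}^k a_j\relu(w^j\cdot x)\Big),\qquad |a_j|\le 1,\quad \|w^j\|_2\le1,
\]
where $\clip$ truncates to $[-1,1]$. In round $t$ the learner receives $x_t$, announces $\hat y_t$, and is shown $h^\star(x_t)$ for a fixed unknown $h^\star\in\cH_{k,d}$. Its cumulative loss is $\sum_t(\hat y_t-h^\star(x_t))^2$. The learner may be \emph{improper}, meaning that its predictions need not come from a network.

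Doron-Arad, Mehalel and Mossel \cite{DMM26}, building on the online dimension of \cite{AHKKV23}, proved that the optimal cumulative loss is $O(k^2\log^4 d)$ for fixed $k$. They gave an efficient learner with loss $O(1)$ for one ReLU, and a conditional lower bound for \emph{proper} learners when $k\ge2$. They left open whether an efficient improper learner can achieve polylogarithmic loss for $k>1$.

The case $k=2$ is the delicate one. Lower bounds for improper learners embed a pseudorandom labeling in the class, and the known embeddings use either noisy labels or many neurons. Here every label must be exactly right, and the target has only two neurons.

\subsection{Our Results}

We give a general reduction from noisy parities to realizable regression, instantiate it for two ReLUs, and derive consequences for larger networks and for classification.

Write $\Loss_\cA(d,T)$ for the largest expected cumulative loss of a learner $\cA$ over $T$ rounds with \emph{i.i.d.}\ inputs labeled by a member of $\cH_{k,d}$. Lower bounds on this quantity also apply to adversarial sequences. Our two assumptions are stated in Section~\ref{sec:prel}. The first, sparse LPN, says that random sparse parity equations with a little noise are pseudorandom. The second is the subexponential hardness of Learning with Errors (LWE).

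The reduction is driven by a finite object.

\begin{definition}[Parity gadget]\label{def:gadget}
A \emph{$(k,s,c)$-gadget} consists of signs $a_1,\dots,a_k\in\{\pm1\}$ and real polynomials $P_1,\dots,P_k$ of degree at most $c$ such that
\[
\sum_{j=1}^k a_j\relu\big(P_j(z)\big)=\frac{1+z_1z_2\cdots z_s}{2}\qquad\text{for all } z\in\{\pm1\}^s .
\]
\end{definition}

\begin{theorem}[Lower bounds via gadgets]\label{thm:general}
Assume sparse LPN. Suppose that a $(k,s,c)$-gadget exists with $1\le c<s/2$, and let $\theta=1-2c/s$. Then for every $\alpha<\theta/(c+\theta)$, no efficient learner $\cA$ for $\cH_{k,d}$ has $\Loss_\cA(d,d)=O(d^\alpha)$.
\end{theorem}

The idea is to store all monomials of degree at most $c$ in an $n$-bit secret in the weights. The norm constraint then limits the labels to size about $n^{-c/2}$, so $T$ unpredictable labels cost about $T/n^c$. Parities of $s$ bits look random only up to about $n^{s/2}$ equations, which explains the condition $c<s/2$. To remove the noise, we give every example a coordinate of its own and use it to repair a wrong label. Repairs are rare, so they fit within the norm constraint.

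\subsection*{Two ReLUs}

The condition $c<s/2$ is restrictive. It forces the vector $(P_1,\dots,P_k)$ to have the same mean and covariance on even and on odd inputs. Two neurons can nevertheless meet it.

\begin{theorem}[Parity from two ReLUs]\label{thm:gadget}
There is a $(2,1984,960)$-gadget with $(a_1,a_2)=(1,-1)$.
\end{theorem}

We prove this in two steps. First, we show that changing the signs of any set of nonconstant Fourier coefficients of a function can be simulated by the parity of one long string, at degree below half its length. Second, we exhibit a pair of functions on seven bits that such a sign change moves from one level set of a two-ReLU network to another. Combining Theorems~\ref{thm:general} and~\ref{thm:gadget} gives the first part of our main result.

\begin{theorem}[Main theorem]\label{thm:main}
Let $k\ge2$, and let $\cA$ be any efficient learner for $\cH_{k,d}$, possibly randomized and improper.
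\begin{enumerate}
\item[(i)] Under sparse LPN, $\Loss_\cA(d,d)$ is not $O(d^{\alpha_0})$, where $\alpha_0=1/30000$.
\item[(ii)] Under $2^{n^\beta}$-hardness of LWE for some $\beta\in(1/2,1)$, $\Loss_\cA(d,d)$ is not $O\big(2^{(\log d)^\kappa}\big)$ for any $0<\kappa<2-1/\beta$.
\end{enumerate}
\end{theorem}

Either part answers the question of \cite{DMM26}. Together with their one-neuron algorithm, it shows that efficient polylogarithmic loss is possible for one ReLU and impossible for two or more. The theorem also rules out efficient fast rates in batch learning. An efficient learner with expected squared error $\mathrm{polylog}(d,m)/m$ from $m$ examples could be retrained in every round, giving $\Loss_\cA(d,d)=\mathrm{polylog}(d)$.

\subsection*{Larger Networks and Classification}

Additional neurons give much larger exponents.

\begin{theorem}\label{thm:more}
Assume sparse LPN.
\begin{enumerate}
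\item[(i)] For $k\ge3$ and $\alpha<\frac{k-2}{2k-2}$, no efficient learner for $\cH_{k,d}$ has $\Loss_\cA(d,d)=O(d^\alpha)$.
\item[(ii)] For every integer $C\ge1$ there is a constant $k$ such that no efficient learner for $\cH_{k,d}$ has $\Loss_\cA(d,d^{C+2})=O(d^C)$.
\end{enumerate}
\end{theorem}

The labels in our two-ReLU instance are also computed by an intersection of two halfspaces. In $\R^D$ this class has VC dimension $O(D)$, so $O(D)$ examples suffice for constant error. For a single halfspace, linear programming attains that bound efficiently. For two, it cannot be attained.

\begin{theorem}[Two halfspaces]\label{thm:halfspaces}
Assume sparse LPN. No polynomial-time algorithm PAC learns intersections of two halfspaces in $\R^D$, to error $0.49$ with probability $2/3$, from $O(D^{1+\alpha_0})$ examples. The algorithm may output any hypothesis that can be evaluated in polynomial time.
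\end{theorem}

Lastly, the computationally hard networks differ from the known statistically hard ones. The lower bound $\Omega(k^2\log(d/k^2))$ of \cite{DMM26} uses the functions $\clip(\frac k2|w\cdot x|)$. The next theorem, with $\rho=k/2$, learns them efficiently with loss $k^2(1+\ln d)$. This is optimal up to a constant factor for large $d$.

\begin{theorem}\label{thm:abs}
Let $\rho>0$. There is a deterministic learner for the class $\{x\mapsto\clip(\rho\|Vx\|_2):\|V\|_F\le1\}$ that computes one $d\times d$ matrix exponential per round and has cumulative loss at most $4\rho^2(1+\ln d)$ on every realizable sequence.
\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Class} & \textbf{Unbounded time} & \textbf{Polynomial time} & \textbf{Assumption}\\
\midrule
One ReLU & $O(1)$ & $O(1)$ \cite{DMM26} & none\\
$|w\cdot x|$ & $\Theta(\log d)$ & $\Theta(\log d)$ & none\\
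$\cH_{2,d}$ & $O(\log^4 d)$ \cite{DMM26} & $d^{\Omega(1)}$ & sparse LPN\\
$\cH_{2,d}$ & $O(\log^4 d)$ \cite{DMM26} & $2^{(\log d)^{\Omega(1)}}$ & subexponential LWE\\
$\cH_{3,d}$ & $O(\log^4 d)$ \cite{DMM26} & at least $d^{\alpha}$ for all $\alpha<1/4$ & sparse LPN\\
\bottomrule
\end{tabular}
\caption{Realizable cumulative squared loss. The conditional lower bounds hold for infinitely many $d$.}
\end{table}

\subsection{Related Work}

The closest work is \cite{DMM26}. Its lower bound for proper learners rests on the hardness of training from \cite{GKMR21}, which does not constrain improper learners. One ReLU is efficiently learnable from realizable data \cite{KS09,KKKS11}, while hardness is known for noisy labels \cite{GKKT17}. Representation-independent hardness with exact labels is known for a growing number of neurons or halfspaces \cite{KlS09,DV21,Tie24}. The reductions of Daniely and Vardi \cite{DV21} from local pseudorandom generators also yield polynomial lower bounds for a sufficiently large constant number of neurons. Theorem~\ref{thm:more}(ii) is a variant of their argument, included for completeness. Our contribution is to reach $k=2$.

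For intersections of two halfspaces, there are algorithms running in quasi-polynomial time under a margin \cite{KSe08} and in time $2^{\widetilde O(\sqrt D)}$ in general \cite{APS26}. Known lower bounds restrict the hypothesis \cite{KhS11,She13} or the type of algorithm \cite{DMRT25}. To our knowledge, Theorem~\ref{thm:halfspaces} is the first computational lower bound for this class that applies to arbitrary efficient learners under a standard assumption. A polynomial gap of this kind was shown in \cite{DLS13} for \emph{agnostic} learning of halfspaces over sparse vectors.

We use several existing techniques. Turning a learner into a test for random labels is the method of \cite{DLS13,DLS14}. Daniely \cite{Dan16} lifted random parity equations to monomial features and approximated parity by a polynomial threshold function, which gives agnostic hardness. Adding one coordinate per example comes from the perceptron analysis of Freund and Schapire \cite{FS99}, and we apply it here in a lower bound. Our LWE instance starts from the polynomial threshold encoding of \cite{DKMR22,Tie23}. The learner in Theorem~\ref{thm:abs} is a matrix exponentiated gradient method \cite{TRW05} with a step size suited to square roots.

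\subsection{Discussion}

Our results locate the width at which efficient learners stop being near-optimal. They leave several quantitative questions open.

\paragraph{The exponent.}
The constant $\alpha_0$ is very small, mainly because the gadget is encoded in one long parity. We have not optimized it, and we prove no matching upper bound for $\cH_{2,d}$. The best exponent attainable in polynomial time remains open.

\paragraph{Superpolynomial hardness.}
We prove polynomial lower bounds on loss and on sample size. We do not show that a fixed number of ReLUs, or two halfspaces, cannot be learned in polynomial time from some larger polynomial number of examples.

\paragraph{Convex networks.}
Our two neurons have output weights of opposite signs. The convex network $\relu(w\cdot x)+\relu(-w\cdot x)$ is easy by Theorem~\ref{thm:abs}. Our results do not decide whether a general \emph{sum} of two ReLUs admits efficient polylogarithmic loss.

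\paragraph{Organization.}
Section~\ref{sec:prel} states the assumptions and converts learners into distinguishers. Section~\ref{sec:reduction} proves the general reduction. Section~\ref{sec:two} constructs the two-ReLU gadget and proves Theorem~\ref{thm:main}(i). The appendices treat LWE, larger networks, two halfspaces, and the efficient learner.

\section{Preliminaries}\label{sec:prel}

A learner is \emph{efficient} if it is a randomized algorithm whose time in round $t$ is polynomial in $d$, $t$, and the bit length of the data. The supremum defining $\Loss_\cA(d,T)$ ranges over all $h^\star\in\cH_{k,d}$ and all finitely supported input distributions for which the inputs and labels are rational. It is nondecreasing in $T$. A learner for $\cH_{k,d}$ is also a learner for smaller $k$. On non-realizable data we stop the learner at its time bound and let it predict $0$.

An algorithm \emph{distinguishes} two families of distributions if its acceptance probabilities under them differ by at least $1/2$ for all large $n$.

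\begin{definition}[Sparse LPN]
An instance with arity $s$, $n$ variables, $m$ equations and noise rate $\nu$ is a list $(I_t,b_t)_{t\le m}$. The $I_t$ are independent uniform $s$-tuples of distinct elements of $[n]$. In the \emph{planted} case,
\[
b_t=\xi_t\prod_{i=1}^s\zeta_{I_t(i)},
\]
where $\zeta\in\{\pm1\}^n$ is uniform and the $\xi_t\in\{\pm1\}$ are independent with $\Pr[\xi_t=-1]=\nu$. In the \emph{null} case, the $b_t$ are uniform signs, independent of each other and of the tuples.
\end{definition}

\begin{assumption}[Sparse LPN]\label{as:lpn}
For all constants $s\ge3$, $\eta\in(0,1)$ and $\mu<\eta+(1-\eta)s/2$, no polynomial-time algorithm distinguishes the two cases with $m=\lfloor n^\mu\rfloor$ and $\nu=n^{-\eta}$.
\end{assumption}

This assumption goes back to Alekhnovich \cite{Ale03}. See \cite{ABW10,DJ24} for its use with inverse-polynomial noise. In the stated range, linear dependencies among the equations typically have length polynomially larger than $1/\nu$, so the noise masks them. Each of our lower bounds uses only one choice of $(s,\eta,\mu)$.

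\begin{assumption}[$2^{n^\beta}$-hardness of LWE]\label{as:lwe}
There are an efficiently computable modulus $10\le q\le\mathrm{poly}(n)$ and an integer noise distribution with $\Pr[|\xi|>q/20]\le2^{-n}$ for which the following holds. Let $\zeta\in\Z_q^n$ be a uniform secret. No algorithm running in time $2^{n^\beta}$ distinguishes independent samples $(a,\,a\cdot\zeta+\xi \bmod q)$, with $a\in\Z_q^n$ uniform, from uniform samples in $\Z_q^{n+1}$.
\end{assumption}

For suitable Gaussian noise, LWE is at least as hard as worst-case lattice problems under a quantum reduction \cite{Reg09}, and the best known attacks take exponential time.

All of our regression lower bounds end with the following standard argument.

\begin{lemma}[Learners detect realizability]\label{lem:test}
Suppose that from an instance of a distinguishing problem we compute rational points $x_1,\dots,x_T$ in the unit ball of $\R^d$ and bits $y_1,\dots,y_T$. Here $d$, $T\to\infty$ and a rational $\gamma\in(0,1]$ depend only on $n$. Suppose that:
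\begin{enumerate}
\item[(a)] in the planted case, with probability $1-o(1)$, some $h\in\cH_{k,d}$ has $h(x_t)=\gamma y_t$ for all $t$;
\item[(b)] in the null case, $(y_t)_t$ is uniform in $\{0,1\}^T$ and independent of $(x_t)_t$.
\end{enumerate}
If $\Loss_\cA(d,T)=o(\gamma^2T)$, then one run of $\cA$ for $T$ rounds distinguishes the two cases.
\end{lemma}

\begin{proof}
Draw $j_1,\dots,j_T$ independently and uniformly from $[T]$. In round $i$, present $x_{j_i}$ with label $\gamma y_{j_i}$. Let $M$ count the rounds in which $\mathbf 1\{\hat y_i\ge\gamma/2\}\ne y_{j_i}$, and accept if $M<T/5$.

Each counted round costs at least $\gamma^2/4$. On a realizable instance, therefore, $\E M\le4\,\Loss_\cA(d,T)/\gamma^2=o(T)$. By (a) and Markov's inequality, the planted case is accepted with probability $1-o(1)$.

Let $J$ be the number of distinct indices drawn. Its mean is at least $(1-1/e)T$, so $J\ge T/2$ with probability $1-o(1)$ by the bounded differences inequality. In the null case, the bit of an index at its first appearance is uniform and independent of everything the learner has seen. Given the indices, the number of counted first appearances is thus $\mathrm{Bin}(J,1/2)$. Hence the null case is accepted with probability $o(1)$.
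\end{proof}

\section{A Reduction from Noisy Parities to Realizable Regression}\label{sec:reduction}

In this section we prove Theorem~\ref{thm:general}. We first turn noisy equations into exactly labeled examples.

\begin{lemma}[Exact embedding]\label{lem:embed}
Fix a $(k,s,c)$-gadget with $c\ge1$, and fix $\eta\in(0,1)$. Let $T=\lfloor n^{c+\eta}\rfloor$. A sparse LPN instance with arity $s$, $T$ equations and noise rate $n^{-\eta}$ can be mapped in polynomial time to points and bits satisfying conditions (a) and (b) of Lemma~\ref{lem:test}, with
\[
T\le d=O(T)\qquad\text{and}\qquad\gamma=\Theta(n^{-c/2}).
\]
The network in (a) has the output weights of the gadget, and its unclipped value at $x_t$ is $\gamma y_t$.
\end{lemma}

\begin{proof}
Let $\mathcal S=\{S\subseteq[s]:|S|\le c\}$ and $r=|\mathcal S|$. On the cube, write $P_j(z)=\sum_{S\in\mathcal S}\widehat P_j(S)z^S$, where $z^S=\prod_{i\in S}z_i$. Let $B\ge1$ be an integer with $|P_j(z)|\le B$ for all $j$ and $z$. Then also $|\widehat P_j(S)|\le B$.

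\emph{The examples.} There is one coordinate $(S,u)$ for each $S\in\mathcal S$ and $u\in[n]^S$, and one coordinate $t$ for each $t\in[T]$. Thus $T\le d\le T+rn^c$. Writing $e$ for standard basis vectors, set
\[
x_t=\frac1{r+1}\Big(e_t+\sum_{S\in\mathcal S}e_{(S,\,I_t|_S)}\Big),\qquad y_t=\frac{1+b_t}2 .
\]
Then $\|x_t\|_2\le1$. The points depend only on the tuples, so (b) holds.

\emph{The target.} Consider the planted case. Let $z_t=(\zeta_{I_t(1)},\dots,\zeta_{I_t(s)})$, and obtain $z_t'$ by multiplying the first coordinate of $z_t$ by $\xi_t$. The product of the coordinates of $z_t'$ is $b_t$. Put
\[
\lambda=\Big\lceil B\sqrt{(r+8)n^c}\Big\rceil^{-1},\qquad\gamma=\frac{\lambda}{r+1},
\]
and define the weight vectors by
\[
w^j_{(S,u)}=\lambda\,\widehat P_j(S)\prod_{i\in S}\zeta_{u(i)},\qquad
w^j_t=\lambda\big(P_j(z'_t)-P_j(z_t)\big).
\]
The coordinates $(S,u)$ contribute $\gamma P_j(z_t)$ to $w^j\cdot x_t$, so $w^j\cdot x_t=\gamma P_j(z_t')$. Since $\relu$ is positively homogeneous, Definition~\ref{def:gadget} gives
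\[
\sum_j a_j\relu(w^j\cdot x_t)=\gamma\,\frac{1+b_t}{2}=\gamma y_t\qquad\text{for every }t .
\]

\emph{The norms.} The entry $w^j_t$ vanishes unless $\xi_t=-1$, and it is always at most $2\lambda B$ in absolute value. The number of noisy equations has mean and variance at most $Tn^{-\eta}\le n^c$. It is therefore at most $2n^c$ with probability $1-o(1)$. On this event,
\[
\|w^j\|_2^2\le\lambda^2B^2\,rn^c+4\lambda^2B^2\cdot2n^c\le1 ,
\]
which proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Choose $\eta\in(0,\theta)$ with $\alpha<\eta/(c+\eta)$. The inequality $\eta<1-2c/s$ is equivalent to $c+\eta<\eta+(1-\eta)s/2$. Hence Assumption~\ref{as:lpn} applies with $\mu=c+\eta$.

The examples of Lemma~\ref{lem:embed} have $\gamma^2T=\Theta(n^\eta)$. If $\Loss_\cA(d,d)=O(d^\alpha)$, then
\[
\Loss_\cA(d,T)=O\big(n^{\alpha(c+\eta)}\big)=o(\gamma^2T).
\]
For an efficient $\cA$, Lemma~\ref{lem:test} then gives a polynomial-time distinguisher, a contradiction.
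\end{proof}

\section{Computing Parity with Two ReLUs}\label{sec:two}

In this section we prove Theorem~\ref{thm:gadget}. The network we use is
\[
N(u,v)=\relu(u)-\relu(u-v).
\]
Its definition gives
\begin{equation}\label{eq:N}
N(u,v)=\min\{u,v\}\ \text{ if } u,v\ge0,\qquad\quad
N(u,v)=0\ \text{ if } v=0 \text{ or } u\le\min\{0,v\}.
\end{equation}

\subsection{Fourier sign changes from a single parity}

Let $\Lambda$ be a family of nonempty sets of coordinates of $\{\pm1\}^m$. Put $\sigma(S)=-1$ for $S\in\Lambda$ and $\sigma(S)=1$ otherwise. For a function $F(\omega)=\sum_S\widehat F(S)\omega^S$ on $\{\pm1\}^m$, define
\[
H_\Lambda F(\omega)=\sum_S\sigma(S)\widehat F(S)\,\omega^S=F(\omega)-2\sum_{S\in\Lambda}\widehat F(S)\,\omega^S .
\]

\begin{lemma}[One parity selects between $F$ and $H_\Lambda F$]\label{lem:switch}
Let $\ell=|\Lambda|$, $s=(2\ell+1)2^{m-1}$ and $c=\ell\,2^{m-1}$. There is a map $\pi:\{\pm1\}^s\to\{\pm1\}^m$ with the following property. For every $F:\{\pm1\}^m\to\R$, some polynomial $Q_F$ of degree at most $c$ satisfies
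\[
Q_F(z)=\begin{cases}F(\pi(z)),& z_1\cdots z_s=1,\\ H_\Lambda F(\pi(z)),& z_1\cdots z_s=-1.\end{cases}
\]
\end{lemma}

\begin{proof}
Give each $\tau\in\{\pm1\}^m$ the nonnegative integer multiplicity
\[
M(\tau)=2^{m-1}\,\mathbf 1\{\tau=(1,\dots,1)\}+\sum_{S\in\Lambda}\big(1-\tau^S\big).
\]
By orthogonality of characters, $\sum_\tau M(\tau)=2^{m-1}+\ell\,2^m=s$. Likewise, for every $S\neq\emptyset$,
\begin{equation}\label{eq:bias}
\sum_\tau M(\tau)\,\tau^S=2^{m-1}-2^m\,\mathbf 1\{S\in\Lambda\}=2^{m-1}\sigma(S).
\end{equation}
List the points with their multiplicities as $\tau_1,\dots,\tau_s$. Define
\[
\pi(z)=\prod_{i:\,z_i=-1}\tau_i\quad\text{(coordinatewise)},\qquad
J_S=\{i\in[s]:\sigma(S)\,\tau_i^S=-1\}.
\]
We have $J_\emptyset=\emptyset$. For $S\ne\emptyset$, equation \eqref{eq:bias} says that $s-2|J_S|=2^{m-1}$, so $|J_S|=c$.

Suppose that $z$ has exactly $p$ negative coordinates. Then
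\[
z^{J_S}=(-1)^{|\{i\in J_S:\,z_i=-1\}|}=\prod_{i:\,z_i=-1}\sigma(S)\,\tau_i^S=\sigma(S)^p\,\pi(z)^S .
\]
Hence $Q_F(z)=\sum_S\widehat F(S)\,z^{J_S}$ has the required values.
\end{proof}

\subsection{A sign change that switches the network off}

\begin{lemma}\label{lem:seven}
There are functions $f,g:\{\pm1\}^7\to\R$ and a family $\Lambda$ of $15$ nonempty sets such that, at every point of the cube,
\[
N(f,g)=1\qquad\text{and}\qquad N(H_\Lambda f,H_\Lambda g)=0 .
\]
\end{lemma}

\begin{proof}
Write $\omega=(\omega_0,\dots,\omega_6)$. Let $K(\omega)$ count how many of the two triples $(\omega_1,\omega_2,\omega_3)$ and $(\omega_4,\omega_5,\omega_6)$ equal $(1,1,1)$. For uniform $\omega$, the variable $K$ is independent of $\omega_0$ and equals $0,1,2$ with probabilities $\frac{49}{64},\frac{14}{64},\frac1{64}$.

Let $\Lambda_0$ consist of the $14$ nonempty sets contained in $\{1,2,3\}$ or in $\{4,5,6\}$, and let $\Lambda=\Lambda_0\cup\{\{0\}\}$. Then
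\[
Z:=\sum_{S\in\Lambda_0}\omega^S=8K-2 .
\]
Define $f$ and $g$ by the columns so named in the following table. We verify the last two columns below.
\[
\begin{array}{rrr|rr|rr}
\omega_0&K&Z&f&g&H_\Lambda f&H_\Lambda g\\ \hline
1&0&-2&1&9&58&0\\
1&1&6&1&37&-2&8\\
1&2&14&1&1&-62&-48\\
-1&0&-2&25&1&-2&20\\
-1&1&6&109&1&22&0\\
-1&2&14&1&1&-146&-20
\end{array}
\]
The function $g-1$ is nonzero only in the first two rows. Therefore
\[
\widehat g(\{0\})=\frac{49\cdot8+14\cdot36}{128}=7,\qquad
\sum_{S\in\Lambda_0}\widehat g(S)=\E[(g-1)Z]=\frac{49\cdot8\cdot(-2)+14\cdot36\cdot6}{128}=\frac{35}2 .
\]
The conditional expectation of $g$ given one triple depends only on whether that triple equals $(1,1,1)$. So the seven coefficients belonging to a triple are equal. Since $g$ is symmetric in the two triples, all $14$ coefficients equal $5/4$. It follows that
\[
H_\Lambda g=g-14\,\omega_0-\tfrac52Z,
\]
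which is the last column.

Next, $f(\omega)=3\,g(-\omega_0,\omega_1,\dots,\omega_6)-2$. The operator $H_\Lambda$ is linear, fixes constants, and commutes with negating $\omega_0$. The same relation therefore holds between $H_\Lambda f$ and $H_\Lambda g$, which gives the remaining column.

Every row has $\min\{f,g\}=1$. Every row also has $H_\Lambda g=0$ or $H_\Lambda f\le\min\{0,H_\Lambda g\}$. The lemma now follows from \eqref{eq:N}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gadget}]
Apply Lemma~\ref{lem:switch} to the functions of Lemma~\ref{lem:seven}. Here $m=7$ and $\ell=15$, so $s=31\cdot64=1984$ and $c=15\cdot64=960$. Take $P_1=Q_f$ and $P_2=Q_f-Q_g$. Then $\relu(P_1)-\relu(P_2)=N(Q_f,Q_g)$. This equals $1$ when $z_1\cdots z_s=1$ and $0$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For this gadget, $\theta=1/31$ and $\theta/(c+\theta)=1/29761>\alpha_0$. Apply Theorem~\ref{thm:general}.
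\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Ach03} D. Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{J. Comput. Syst. Sci.}, 2003.
\bibitem{Ale03} M. Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.
\bibitem{APS26} J. Alman, S. Patel, and R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
\bibitem{ABW10} B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. \emph{STOC}, 2010.
\bibitem{AHKKV23} I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. \emph{NeurIPS}, 2023.
\bibitem{Dan16} A. Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.
\bibitem{DLS13} A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. \emph{NeurIPS}, 2013.
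\bibitem{DLS14} A. Daniely, N. Linial, and S. Shalev-Shwartz. From average case complexity to improper learning complexity. \emph{STOC}, 2014.
\bibitem{DV21} A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. \emph{COLT}, 2021.
\bibitem{DJ24} Q. Dao and A. Jain. Lossy cryptography from code-based assumptions. \emph{CRYPTO}, 2024.
\bibitem{DKMR22} I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. \emph{NeurIPS}, 2022.
\bibitem{DMRT25} I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. \emph{COLT}, 2025. arXiv:2511.09832.
\bibitem{DMM26} I. Doron-Arad, I. Mehalel, and E. Mossel. Online realizable regression and applications for ReLU networks. \emph{COLT}, 2026. arXiv:2602.19172.
\bibitem{FS99} Y. Freund and R. E. Schapire. Large margin classification using the perceptron algorithm. \emph{Machine Learning}, 1999.
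\bibitem{GKKT17} S. Goel, V. Kanade, A. Klivans, and J. Thaler. Reliably learning the ReLU in polynomial time. \emph{COLT}, 2017.
\bibitem{GKMR21} S. Goel, A. Klivans, P. Manurangsi, and D. Reichman. Tight hardness results for training depth-2 ReLU networks. \emph{ITCS}, 2021.
\bibitem{KKKS11} S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}, 2011.
\bibitem{KS09} A. Kalai and R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. \emph{COLT}, 2009.
\bibitem{KhS11} S. Khot and R. Saket. On the hardness of learning intersections of two halfspaces. \emph{J. Comput. Syst. Sci.}, 2011.
\bibitem{KSe08} A. Klivans and R. A. Servedio. Learning intersections of halfspaces with a margin. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{KlS09} A. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{J. Comput. Syst. Sci.}, 2009.
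\bibitem{Reg09} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 2009.
\bibitem{She13} A. A. Sherstov. The intersection of two halfspaces has high threshold degree. \emph{SIAM J. Comput.}, 2013.
\bibitem{Tie23} S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}, 2023.
\bibitem{Tie24} S. Tiegel. Improved hardness results for learning intersections of halfspaces. \emph{COLT}, 2024.
\bibitem{TRW05} K. Tsuda, G. R\"atsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{JMLR}, 2005.
\end{thebibliography}

\appendix

\section{A Lower Bound for Two ReLUs from LWE}

Here a polynomial threshold recovers the label except for rare errors, all of which occur on the label $0$. The second argument of $N$ switches the network off on those examples.

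\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Choose $\beta'\in(1/2,\beta)$ with $\kappa\beta'<2\beta'-1$. Put $R=\lceil n^{\beta'}\rceil$ and $c=4R+2$. We write $\{\cdot\}$ for the fractional part.

\emph{Encoding a label.} Given a sample $(a,b)$, draw a uniform bit $y$ and let $b'=b+(1-y)\lfloor q/2\rfloor\bmod q$. Let $\phi\in\{0,1\}^{1+(n+1)q}$ consist of a constant $1$ followed by the one-hot encodings of $a_1,\dots,a_n,b'$. In the null case $\phi$ is independent of $y$.

In the planted case, consider
\[
U=\sum_{i=1}^n\Big\{\frac{a_i\zeta_i}{q}\Big\}+\Big\{\frac{-b'}{q}\Big\}.
\]
For fixed $\zeta$, this is a linear function of $\phi$ with coefficients in $[0,1)$. Suppose that $|\xi|\le q/20$. If $y=1$, then $U$ is within $1/10$ of $\Z$. If $y=0$, it is within $1/10$ of $\Z+\frac12$.

Let $U_0$ be an integer nearest to the expectation of the first sum given $\zeta$. That sum has $n$ independent terms in $[0,1)$, so Hoeffding's inequality gives
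\begin{equation}\label{eq:hoeffding}
\Pr\big[|U-U_0|>R\big]\le2\exp\big(-2(R-2)^2/n\big).
\end{equation}
Define
\[
p(U)=\prod_{j=-R}^{R}\Big(16\big(U-U_0-j-\tfrac12\big)^2-1\Big).
\]
If $y=1$, every factor is at least $16(0.4)^2-1>1$, so $p(U)\ge1$. If $y=0$ and $|U-U_0|\le R$, exactly one factor is negative and the others are positive, so $p(U)<0$.

The polynomial $p$ is a product of $c$ linear functions of $\phi$, each with a coefficient vector of norm $n^{O(1)}$. Hence $p(U)=\psi\cdot\phi^{\otimes c}$ for a tensor $\psi$ that depends only on $\zeta$. Fix an integer $K=n^{O(R)}$ that bounds $\|\psi\|_2$ and $\|\phi^{\otimes c}\|_2$ for all secrets and samples.

\emph{The examples.} Use $T=K^4\,2^{\lfloor R^2/n\rfloor}$ samples. Set
\[
x_t=\tfrac12\big(\phi_t^{\otimes c}/K,\ 1,\ e_t\big),\quad e_t\in\R^T,\qquad\gamma=\frac1{8K^2}.
\]
Then $\|x_t\|_2\le1$ and $T\le d\le n^{O(R)}$. Condition (b) of Lemma~\ref{lem:test} holds.

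\emph{The target.} In the planted case, all $T$ noise terms are at most $q/20$ in absolute value with probability $1-o(1)$. Let $E$ be the set of $t$ with $y_t=0$ and $|U_t-U_0|>R$. Since $R^2/n\to\infty$, inequality \eqref{eq:hoeffding} gives $\E|E|=o(K^4)$. Thus $|E|\le K^4$ with probability $1-o(1)$. On these events, set
\[
w=\Big(\frac{\psi}{4K},\,0,\,0\Big),\qquad w'=2\gamma\Big(0,\ 1,\ -\sum_{t\in E}e_t\Big).
\]
We have $\|w\|_2\le\frac14$ and $\|w'\|_2\le\frac12$. So $w$ and $w-w'$ are the weight vectors of a member of $\cH_{2,d}$, whose unclipped value at $x_t$ is
\[
N(w\cdot x_t,\,w'\cdot x_t)=\gamma\,N\big(p(U_t),\,\mathbf 1\{t\notin E\}\big).
\]
By \eqref{eq:N}, this equals $\gamma$ if $y_t=1$. It equals $0$ if $y_t=0$, whether or not $t\in E$. Thus condition (a) holds.

\emph{Conclusion.} We have $\gamma^2T=2^{\lfloor R^2/n\rfloor}/64$, whereas
\[
(\log d)^\kappa=O\big((R\log n)^\kappa\big)=o(R^2/n).
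\]
A learner with $\Loss_\cA(d,d)=O(2^{(\log d)^\kappa})$ therefore has $\Loss_\cA(d,T)=o(\gamma^2T)$. If it is efficient, the distinguisher of Lemma~\ref{lem:test} runs in time $n^{O(R)}\le2^{n^\beta}$ for large $n$. This contradicts Assumption~\ref{as:lwe}.
\end{proof}

\section{Networks with More Neurons}

\begin{proof}[Proof of Theorem~\ref{thm:more}(i)]
For $z\in\{\pm1\}^k$, let $U=\frac{1+z_1}2+\sum_{i=2}^k\frac{1-z_i}2$. This is an integer in $[0,k]$, and it is odd exactly when $z_1\cdots z_k=1$. The function
\[
\relu(U)+\sum_{j=1}^{k-1}(-1)^j\relu\big(2(U-j)\big)
\]
vanishes at $U=0$ and has slope $(-1)^j$ on $[j,j+1]$ for $0\le j<k$. At the integers in $[0,k]$ it therefore equals $U\bmod2$. This is a $(k,k,1)$-gadget. In Theorem~\ref{thm:general} it gives $\theta=1-2/k$ and $\theta/(1+\theta)=\frac{k-2}{2k-2}$.
\end{proof}

For the second part, we remove the noise by repetition and store a truth table in the network.

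\begin{proof}[Proof of Theorem~\ref{thm:more}(ii)]
Apply Assumption~\ref{as:lpn} with $\eta=1/2$, $\mu=C+3$ and $s=4\mu$. Let $r=4C+9$, $\ell=rs$ and $T=n^{C+2}$. Split $rT\le n^\mu$ equations into $T$ groups of $r$.

For a group $(I_j,b_j)_{j\le r}$, draw a uniform bit $y$. Define signs $\varepsilon_{j,1}=(2y-1)b_j$ and $\varepsilon_{j,i}=1$ for $1<i\le s$. The corresponding point, in dimension $d=\ell n+1$, is
\[
x=\frac1{\ell+1}\Big(e_0+\sum_{j\le r,\ i\le s}\varepsilon_{j,i}\,e_{(j,i,I_j(i))}\Big).
\]
In the null case the signs $(2y-1)b_j$ are independent of $y$, so condition (b) of Lemma~\ref{lem:test} holds.

In the planted case, let $z_{j,i}=\varepsilon_{j,i}\zeta_{I_j(i)}$. Then $\prod_iz_{j,i}=(2y-1)\xi_j$. Let $\mathcal V\subseteq\{\pm1\}^\ell$ be the set of strings in which a majority of the $r$ blocks have product $1$. The probability that some group has a majority of noisy equations is at most $T2^rn^{-r/4}=o(1)$. Outside this event, every group satisfies
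\[
y=\mathbf 1\{z\in\mathcal V\}=\sum_{v\in\mathcal V}\relu(v\cdot z-\ell+1).
\]
Let $\lambda=\lceil\sqrt{\ell^2+\ell n}\,\rceil^{-1}$ and $\gamma=\lambda/(\ell+1)$. For $v\in\mathcal V$, define $w^v_0=\lambda(1-\ell)$ and $w^v_{(j,i,u)}=\lambda v_{j,i}\zeta_u$. Then $\|w^v\|_2\le1$ and $w^v\cdot x=\gamma(v\cdot z-\ell+1)$. So condition (a) holds with $k=|\mathcal V|$.

Finally, $T\le d^{C+2}$ and $\gamma^2T=\Theta(d^{C+1})$. Lemma~\ref{lem:test} completes the proof.
\end{proof}

\section{Intersections of Two Halfspaces}

\begin{proof}[Proof of Theorem~\ref{thm:halfspaces}]
Apply Lemma~\ref{lem:embed} to the gadget of Theorem~\ref{thm:gadget}, with $c=960$ and $\eta=0.0322$. Note that $c\alpha_0<\eta<1/31$, so Assumption~\ref{as:lpn} applies with $\mu=c+\eta$.

In the planted case, with probability $1-o(1)$, there are vectors $w,w'$ of norm at most $2$ with $N(w\cdot x_t,w'\cdot x_t)=\gamma y_t$ for all $t$. Always $N(u,v)\le\min\{\relu(u),\relu(v)\}$, so $y_t=1$ implies that both inner products are at least $\gamma$. By \eqref{eq:N}, $y_t=0$ implies that one of them is at most $0$.

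Let $G\in\{\pm1\}^{D\times d}$ be uniform and independent of the instance. The Johnson--Lindenstrauss lemma for sign matrices \cite{Ach03} and polarization give a constant $C_0$ such that
\[
\Pr\big[\,|Gu\cdot Gv/D-u\cdot v|>\varepsilon\,\big]\le4e^{-D\varepsilon^2/C_0}
\qquad\text{whenever }\|u\|_2,\|v\|_2\le2,\ 0<\varepsilon<1 .
\]
Take $D=\Theta(\gamma^{-2}\log T)=\Theta(n^c\log n)$ with a large enough constant. With probability $1-o(1)$, all $2T$ inner products above are preserved to within $\gamma/4$. The points $Gx_t\in\R^D$ are then labeled by the intersection of the halfspaces $\{p:Gw\cdot p\ge D\gamma/2\}$ and $\{p:Gw'\cdot p\ge D\gamma/2\}$.

Run the supposed learner on the uniform distribution over the pairs $(Gx_t,y_t)$. Accept if its hypothesis errs on at most $0.49\,T$ of them. The planted case is accepted with probability at least $2/3-o(1)$. The learner draws only $O(D^{1+\alpha_0})=o(T)$ examples. In the null case, the bits at the remaining indices are uniform and independent of the points and of the hypothesis. So the null case is accepted with probability $o(1)$, contradicting Assumption~\ref{as:lpn}.
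\end{proof}

\section{Logarithmic Loss for Absolute Values}

\begin{proof}[Proof of Theorem~\ref{thm:abs}]
Start from $W_1=I/d$. In round $t$, compute $p_t=\sqrt{x_t^\top W_tx_t}$ and predict $\hat y_t=\min\{1,\rho p_t\}$. On receiving the label $y_t$, put $u_t=y_t/\rho$ and update
\[
W_{t+1}=\exp\big(\ln W_t+\lambda_tx_tx_t^\top\big),\qquad
\lambda_t=\begin{cases}0,&\hat y_t=y_t,\\ \dfrac{u_t-p_t}{u_t+p_t},&\text{otherwise.}\end{cases}
\]
Let $U=V^\top V$, so that $\tr U\le1$. Consider the potential
\[
\Psi_t=\tr\big(U\ln U-U\ln W_t-U+W_t\big).
\]
Klein's inequality gives $\Psi_t\ge0$. The eigenvalues of $U$ lie in $[0,1]$, so $\Psi_1\le1+\ln d$.

Rounds with $\hat y_t=y_t$ cost nothing and leave the potential unchanged. Fix any other round and drop the index $t$ from $x,p,u,\lambda$. If $y_t<1$, then $x^\top Ux=u^2$. If $y_t=1$, then $x^\top Ux\ge u^2$ and $\lambda>0$. In both cases $\lambda\,x^\top Ux\ge\lambda u^2$.

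Since $0\preceq xx^\top\preceq I$, convexity gives $\exp(\lambda xx^\top)\preceq I+(e^\lambda-1)xx^\top$. The Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ then yields
\[
\tr W_{t+1}\le\tr W_t+(e^\lambda-1)p^2 .
\]
We have $|\lambda|\le1$, and hence $e^\lambda\le1+\lambda+\frac34\lambda^2$. Also $|\lambda|p\le|u-p|$. Therefore
\[
\Psi_t-\Psi_{t+1}\ \ge\ \lambda u^2-(e^\lambda-1)p^2\ \ge\ \lambda(u^2-p^2)-\tfrac34\lambda^2p^2\ \ge\ \tfrac14(u-p)^2 .
\]
The loss of the round is at most $\rho^2(u-p)^2$. Summing over rounds bounds the cumulative loss by $4\rho^2\Psi_1\le4\rho^2(1+\ln d)$.
\end{proof}

\end{document}
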